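# Multi-Cell Binary Labelings for Flash Memories: Gray Labeling Maximizes the TIN Sum Rate under Weak, Balanced Adjacent-Level Noise

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask whether the rate lost by decoding the pages of a flash memory separately can be reduced by labeling many cells jointly. An $n$-cell labeling is any bijection from $kn$ independent uniform bits to the states of $n$ cells with $2^k$ levels. Under Treating Interference as Noise (TIN) decoding, each bit position is decoded on its own from the outputs of all $n$ cells. We consider memoryless channels in which the noise is weak, confusions of comparable strength connect the levels, and confusions between levels whose Gray labels differ in several bits are much weaker. For these channels, we prove that the largest TIN sum rate per cell is exactly that of the best single-cell labeling, and that every optimal labeling acts cell by cell. The required noise threshold is very small, but it does not depend on $n$. The result covers the late stage Program/Erase (P/E) cycling model with small and comparable error rates, and equally spaced levels in weak Gaussian or normal-Laplace noise. Neither structural assumption can be dropped.

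## I. Introduction

A multilevel flash cell stores $k$ bits in $2^k$ voltage levels, and a binary labeling assigns these bits to $k$ pages. Huang, Siegel, and Yaakobi [11] modeled the pages as the users of a multiple access channel. They compared Treating Interference as Noise (TIN) decoding, which recovers each page separately, with Successive Cancelation (SC) decoding. The SC sum rate does not depend on the labeling, but the TIN sum rate does. In their late stage Program/Erase (P/E) cycling model, Gray labeling is the best of the 24 labelings of a four-level cell, yet it falls short of the SC sum rate.

A labeling need not act on one cell at a time. One can regard $n$ cells as a single large cell and choose any of its $(2^{kn})!$ labelings, at no cost in redundancy. This can increase the TIN sum rate, even for $n=2$ and arbitrarily weak noise (Example 1). To know the limit of separate page decoding, one must therefore optimize over all $n$.

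The TIN sum rate is also the usual achievable rate of bit-interleaved coded modulation [5]. For Gaussian noise, Gray labeling can be suboptimal at low signal-to-noise ratio (SNR) [1]. Alvarado, Brännström, Agrell, and Koch [3] proved that Gray labelings are asymptotically optimal at high SNR for a fixed one-dimensional constellation. Multidimensional labelings have been designed for iterative receivers [14], while the four-dimensional comparisons in [2] favor product signaling for bit-wise receivers. An expansion for a fixed constellation cannot settle our question, because it presumes that at most one cell of the block is in doubt. At any fixed noise level, a long block has many such cells.

A related problem asks for the single Boolean function that is most informative about a noisy binary vector. Courtade and Kumar [7] conjectured that a coordinate is optimal, and proved this at low noise in each fixed dimension. The conjecture was recently proved in [6], [12], with a stability version in [13]. Our problem cannot be solved by maximizing each bit separately, since the bits of a Gray labeling are unequally reliable. With eight equally spaced levels and weak noise, for instance, the parity of the most significant bits of two cells is more reliable than the least significant bit of one cell.

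Our goal is to solve the optimization exactly at low noise, simultaneously for all $n$. We assume that the levels are connected by confusions of comparable strength, and that all significant confusions change one bit of some single-cell labeling (Definition 2). We show that, below a noise threshold independent of $n$, no multi-cell labeling exceeds the best single-cell labeling. Moreover, a labeling loses rate at least in proportion to the distance of its bits from single-cell functions (Theorem 11). For the late stage model with small and comparable error rates, the gap computed in [11] is thus the exact minimum over all labelings of any number of cells. The threshold produced by the proof is far below practical error rates, and we do not try to optimize it.

The proof first shows that a reliable bit nearly depends on a bounded number of cells. This is an entropy analogue of the junta theorems of Friedgut [9] and Bourgain [4]. It uses the random restriction method of Eldan, Kindler, Lifshitz, and Minzer [8], with an inequality for posterior distributions in place of sensitivity. We also show that single-cell functions are locally optimal, as Yu [17] did for coordinates on the binary symmetric channel. Finally, we pass to an auxiliary channel with noise of constant strength, on which the independence of the pages forces a loss for every bit that mixes cells.

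Section II sets up the model. Section III bounds the equivocation of a single page, and Section IV proves the main theorem. Section V treats specific channel models, and Section VI concludes.

All logarithms are natural, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. Boolean functions take values in $\{0,1\}$. For $J\subseteq[n]$, we write $V_J=(V_j)_{j\in J}$, and $V_{-j}$ omits the $j$th coordinate. Sums over pairs of levels run over unordered pairs.

## II. System Model for Multi-Cell Labelings

A cell has a set $\mathcal V$ of $q=2^k$ levels. Its level $V$ is uniform and is read through a channel $p(y|v)$, whose output $Y$ may be quantized or continuous. Different cells use the channel independently. We write $\mu(v)=P(V=v|Y)$ for the posterior distribution, and $x=1-\max_v\mu(v)$.

**Definition 1** *An $n$-cell labeling is a bijection $\sigma:\{0,1\}^{kn}\to\mathcal V^n$. The stored levels are $V^n=\sigma(X_1,\dots,X_{kn})$, where the $X_i$ are independent uniform bits, one from each page. The TIN sum rate per cell is*
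$$r^{TIN}(\sigma)=\frac1n\sum_{i=1}^{kn}I(X_i;Y^n),$$
*and $r_n^{TIN}$ is its maximum over all $n$-cell labelings. A labeling is cellwise if, after reordering the bits, it applies a single-cell labeling to each cell.*

This is the model of [11] applied to a block of $n$ cells. For every $\sigma$, the SC sum rate per cell is $r^{SC}=I(V;Y)$, and $r_1^{TIN}\leqslant r_n^{TIN}\leqslant r^{SC}$.

Each $X_i$ is a balanced Boolean function of $V^n$. For a Boolean function $f$ on $\mathcal V^n$, let
$$\delta(f)=\min_{j\in[n],\ g:\mathcal V\to\{0,1\}}P\big(f(V^n)\ne g(V_j)\big).$$

Define $\varphi(a,b)=a\ln(1+b/a)+b\ln(1+a/b)$, with $\varphi=0$ when $ab=0$. We measure the confusion between two levels $u\neq v$ by
$$\varepsilon_{uv}=E\,\varphi\big(\mu(u),\mu(v)\big)=\frac2q\,H\big(V\,|\,Y,\ V\in\{u,v\}\big),$$
and we set $\varepsilon=\max\varepsilon_{uv}$.

**Definition 2** *A channel is $(\gamma,\eta)$-Gray if $0<\varepsilon\leqslant\eta$ and the following conditions hold.*

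*(C1) The pairs with $\varepsilon_{uv}\geqslant\gamma\varepsilon$, called strong pairs, form a connected graph on $\mathcal V$.*

*(C2) There is a single-cell labeling $\sigma_0$ such that $\varepsilon_{uv}\leqslant\eta\varepsilon$ whenever the labels of $u$ and $v$ differ in more than one bit.*

Until Section V, we fix $k$ and $\gamma\in(0,1]$ and assume that the channel is $(\gamma,\eta)$-Gray. The letters $c$ and $C$ denote positive constants that depend only on $k$ and $\gamma$, and may change from line to line. Each lemma holds when $\eta$ is small enough in terms of $k$, $\gamma$, and any parameters $K$, $\zeta$, $L$ in its statement. A term $o(1)$ tends to zero with $\eta$ when these parameters are fixed. **No constant, threshold, or error term depends on $n$.**

Call a pair an *edge* if its labels under $\sigma_0$ differ in one bit. Since we may assume $\eta<\gamma$, every strong pair is an edge. Let $w_{uv}=\varepsilon_{uv}/\varepsilon$ for edges and $w_{uv}=0$ otherwise. For a Boolean function $g$ on $\mathcal V$, put
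$$w(g)=\sum_{g(u)\ne g(v)}w_{uv},\qquad \bar w=\sum w_{uv}\leqslant q^2 .$$
By (C1), $w(g)\geqslant\gamma$ unless $g$ is constant. Also, every real function $g$ on $\mathcal V$ satisfies
$$\frac1{2q}\max_{u,v}\big(g(u)-g(v)\big)^2\leqslant \operatorname{Var}g\leqslant C\sum_{\text{strong}}\big(g(u)-g(v)\big)^2. \tag{1}$$

**Lemma 3.** *The following estimates hold for one cell.*

1) *For Boolean $g$, $\ |H(g(V)|Y)-\varepsilon w(g)|\leqslant C\eta\varepsilon$.*

2) *$Ex\leqslant C\varepsilon$ and $(E\sqrt x)^2\leqslant C\varepsilon/\ln(1/\varepsilon)$.*

3) *For a strong pair, let $m=\min\{\mu(u),\mu(v)\}$ and $\psi=m\ln(1/m)\mathbf 1\{m\geqslant\varepsilon^2\}$. Then $c\varepsilon\leqslant E\psi\leqslant C\varepsilon$.*

4) *For real $g$, $\ \dfrac{c\varepsilon}{\ln(1/\varepsilon)}\operatorname{Var}g\leqslant E\operatorname{Var}(g(V)|Y)\leqslant C\varepsilon\operatorname{Var}g$.*

*Proof:* 1) Write $\varphi_{uv}=\varphi(\mu(u),\mu(v))$. In each argument, $\varphi$ is increasing, concave, and zero at zero, hence subadditive. For $A\subseteq\mathcal V$, this and the subadditivity of $\ln(1+s)$ give
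$$h(\mu(A))\leqslant\sum_{u\in A,\,v\notin A}\varphi_{uv},\qquad \sum_{u\in A}\mu(u)\ln\frac{\mu(A)}{\mu(u)}\leqslant\sum_{\{u,v\}\subseteq A}\varphi_{uv}.$$
Thus $H(g(V)|Y)\leqslant\sum_{g(u)\ne g(v)}\varepsilon_{uv}$ and $H(V|Y,g(V))\leqslant\sum_{g(u)=g(v)}\varepsilon_{uv}$. These two entropies add up to $H(V|Y)$. Hence $H(V|Y)\leqslant C\varepsilon$, and it suffices to show that $H(V|Y)\geqslant\sum\varepsilon_{uv}-C\eta\varepsilon$.

Let $z$ maximize $\mu$, and put $a_u=\mu(u)/\mu(z)$ for $u\ne z$. Then
$$H(\mu)=\sum_{u\ne z}\mu(u)\ln\frac1{\mu(u)}+\mu(z)\ln\Big(1+\sum_{u\ne z}a_u\Big)\overset{(a)}{\geqslant}\sum_{u\ne z}\varphi_{uz}-\sum_{\{u,v\}\not\ni z}\varphi_{uv}.$$
Step (a) uses $\ln(1+\sum a_u)\geqslant\sum\ln(1+a_u)-\sum_{\{u,v\}}a_ua_v$ and $\mu(z)a_ua_v\leqslant\min\{\mu(u),\mu(v)\}\leqslant\varphi_{uv}$.

The hypercube has no triangle, so one of $\{u,v\}$, $\{u,z\}$, $\{v,z\}$ is not an edge. Of the three corresponding values of $\varphi$, the smallest is $\varphi_{uv}$. By (C2), the sum over the pairs avoiding $z$ therefore has mean at most $C\eta\varepsilon$, which proves the claim.

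2) Both $x$ and $x\ln(1/x)$ are at most $H(\mu)$, so both have mean at most $C\varepsilon$. Splitting at $x=\sqrt\varepsilon$ gives
$$E\sqrt x\leqslant\big(C\varepsilon/\ln(1/\varepsilon)\big)^{1/2}+\varepsilon^{-1/4}Ex .$$

3) The upper bound follows from $\psi\leqslant H(\mu)$. Since $m\leqslant1/2$, we have $\varphi_{uv}\leqslant m\ln(1/m)+m\leqslant3\psi+6\varepsilon^2\ln(1/\varepsilon)$. Taking means gives the lower bound.

4) The variance $\operatorname{Var}(g(V)|Y)$ is at most $x\max_{u,v}(g(u)-g(v))^2$. For each strong pair it is at least $m(g(u)-g(v))^2/2$, and $m\geqslant\psi/(2\ln(1/\varepsilon))$. Now apply (1) and parts 2) and 3). ∎

Let $H_*=k\ln2-r_1^{TIN}$ be the least total equivocation of the $k$ bits of a single-cell labeling. Each edge is cut by exactly one bit of $\sigma_0$, so
$$H_*\leqslant\varepsilon(\bar w+C\eta). \tag{2}$$

We need two known facts. Identify each cell with $\{0,1\}^k$. A real function on $\mathcal V^n$ has an orthogonal decomposition $f=\sum_{S\subseteq[n]}f_S$, where $f_S$ collects the Walsh characters that involve exactly the cells in $S$. Put
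$$\|f\|^2=Ef^2,\qquad f^{\leqslant d}=\sum_{|S|\leqslant d}f_S,\qquad T_d(f)=\sum_{|S|\geqslant d}\|f_S\|^2 .$$
Since $f^{\leqslant d}$ has degree at most $kd$ in the bits, Bonami's lemma [15, Ch. 9] states that
$$E\big(f^{\leqslant d}\big)^4\leqslant9^{kd}\,\|f^{\leqslant d}\|^4. \tag{3}$$
If $f$ is Boolean with mean $\delta$, then Hölder's inequality for $\|f^{\leqslant d}\|^2=E[ff^{\leqslant d}]$ and (3) give
$$T_d(f)\geqslant\delta-3^{kd}\delta^{3/2}. \tag{4}$$

The second fact is the extension of the Friedgut–Kalai–Naor theorem [10] by Rubinstein and Safra [16, Cor. 4.1]. It states that for every balanced Boolean $f$ there is a cell $j$ with $\|f-E[f|V_j]\|^2\leqslant CT_2(f)$. Rounding $E[f|V_j]$, we obtain
$$\delta(f)\leqslant C\,T_2(f)\qquad\text{for balanced Boolean }f. \tag{5}$$

## III. Equivocation of a Single Page

In this section, $f$ is a Boolean function of $V^n$. Let
$$t=\min_{b\in\{0,1\}}P(f=b|Y^n),\qquad \ell(t)=t\ln\frac1{\max\{t,\varepsilon\}},\qquad \tilde H(f)=E\,\ell(t).$$
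Then $(\ln 2)\,Et\leqslant\tilde H(f)\leqslant H(f|Y^n)$.

### A. Spectral Concentration

Fix a strong pair $\{u,v\}$. Let $\mu_j,x_j,m_j,\psi_j$ be the quantities of Section II for cell $j$, and define
$$\xi_j=\psi_j\Big(\frac{\mathbf 1\{V_j=u\}}{\mu_j(u)}-\frac{\mathbf 1\{V_j=v\}}{\mu_j(v)}\Big),\qquad z_j=E[f\xi_j|Y^n].$$
When $\psi_j=0$, we take $\xi_j=0$ and $z_j^2/\psi_j=0$. The vector $z$ acts as a gradient of $f$, and the next lemma bounds it by the uncertainty of $f$.

**Lemma 4.** *For every value of $Y^n$ and all $a_1,\dots,a_n\in[-1,1]$,*
$$\sum_j z_j^2/\psi_j\leqslant4t\ln(1/\varepsilon), \tag{6}$$
$$\sum_ja_jz_j\leqslant2t\ln(1/t)+Ct\sum_ja_j^2x_j^{1/4}. \tag{7}$$

*Proof:* Condition on $Y^n$. If $t=0$, then $z=0$, so assume $t>0$. The $\xi_j$ are independent with mean zero. When $\psi_j>0$,
$$|\xi_j|\leqslant\ln(1/m_j),\qquad E\xi_j^2\leqslant2m_j\ln^2(1/m_j)\leqslant4\psi_j\ln(1/\varepsilon).$$
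Bessel's inequality and $\operatorname{Var}f\leqslant t$ give (6).

From $e^s\leqslant1+s+s^2e^{|s|}/2$ and $m_j\leqslant x_j$, we obtain
$$Ee^{\pm a_j\xi_j/2}\leqslant1+a_j^2m_j^{1/2}\ln^2(1/m_j)\leqslant\exp\big(Ca_j^2x_j^{1/4}\big).$$
Let $U=\sum a_j\xi_j$, and let $A$ be the less likely of the events $\{f=0\}$ and $\{f=1\}$. Since $EU=0$, for a suitable sign we have
$$\sum_ja_jz_j=2t\,E[\pm U/2\,|\,A]\overset{(a)}{\leqslant}2t\ln\frac{Ee^{\pm U/2}}{t},$$
where step (a) is Jensen's inequality. This proves (7). ∎

Next, we use random restrictions, following [8]. Let $R\subseteq[n]$ be a random set independent of $(V^n,Y^n)$, and let $\mathcal G=(R,Y_{R^c})$. For $j\in R$, define
$$\bar f_j(v)=E[f|V_j=v,\mathcal G],\qquad\theta_j^2=\operatorname{Var}\bar f_j,\qquad\Theta=\sum_{j\in R}\theta_j^2,$$
where the variance is over a uniform level. Given $\mathcal G$, the cells in $R$ are independent and uniform, so $\Theta\leqslant\operatorname{Var}(f|\mathcal G)\leqslant1$. Moreover, $z_j=\psi_jE[f(u,V_{-j})-f(v,V_{-j})|Y_{-j}]$, and hence
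$$E[z_j|\mathcal G]=(E\psi)\big(\bar f_j(u)-\bar f_j(v)\big),\qquad j\in R. \tag{8}$$

Consider the self-adjoint operator $\mathsf Pg=E[E[g(V)|Y]|V]$ on one cell. It fixes constants. By Lemma 3, its eigenvalues on mean-zero functions lie in $[1-C\varepsilon,\,1-c\varepsilon/\ln(1/\varepsilon)]$.

For fixed $R$, the centered function $\bar f_j(V_j)-E[f|\mathcal G]$ is the sum of the orthogonal functions $E[f_S|V_R,Y_{R^c}]$ over the sets $S$ with $S\cap R=\{j\}$. Therefore
$$\sum_{|S\cap R|=1}(1-C\varepsilon)^{|S|}\|f_S\|^2\leqslant E[\Theta|R]\leqslant\|f\|^2. \tag{9}$$
The definition of $\theta_j$ and the bounds (9) also apply to real functions.

**Lemma 5.** *For all integers $1\leqslant d\leqslant1/\varepsilon$, we have $T_d(f)\leqslant C\tilde H(f)/(\varepsilon\sqrt d)$.*

*Proof:* Put each cell in $R$ independently with probability $\rho=1/(2d)$. If $d\leqslant|S|<2d$, then $P(|S\cap R|=1)\geqslant1/8$ and $(1-C\varepsilon)^{|S|}\geqslant c$. Hence (9) gives
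$$T_d(f)-T_{2d}(f)\leqslant CE\Theta .$$

For each strong pair, write $z=z'+z''$ with $z'=z\mathbf 1\{t\geqslant\varepsilon\}$. Let $b'=(E[z'_j|\mathcal G])_{j\in R}$, define $b''$ similarly, and let $|\cdot|$ denote the Euclidean norm. Taking $a=z/|z|$ in (7) shows that $|z'|\leqslant C\ell(t)$. Since $R$ is independent of $z$, Jensen's inequality gives
$$E|b'|\leqslant\sqrt\rho\,E|z'|\leqslant C\sqrt\rho\,\tilde H(f).$$
By the Cauchy–Schwarz inequality and (6),
$$E|b''|^2\leqslant(E\psi)\,\rho\,E\sum_j(z_j'')^2/\psi_j\leqslant C\varepsilon\rho\,\tilde H(f).$$

By (1), (8), and Lemma 3, $\Theta\leqslant C\varepsilon^{-2}\sum_{\text{strong}}(|b'|^2+|b''|^2)$. Since $\Theta\leqslant1$ and $\min\{1,s^2\}\leqslant s$, it follows that
$$E\Theta\leqslant C\sum_{\text{strong}}\Big(\frac{E|b'|}{\varepsilon}+\frac{E|b''|^2}{\varepsilon^2}\Big)\leqslant\frac{C\tilde H(f)}{\varepsilon\sqrt d}.$$
Summing over the scales $d,2d,4d,\dots$ up to $1/\varepsilon$ accounts for all $S$ with $d\leqslant|S|\leqslant1/\varepsilon$.

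For the remaining sets, the upper bound on the eigenvalues of $\mathsf P$ gives
$$Et\geqslant E\operatorname{Var}(f|Y^n)=E\big[f\,(I-\mathsf P^{\otimes n})f\big]\geqslant\frac c{\ln(1/\varepsilon)}\sum_{|S|>1/\varepsilon}\|f_S\|^2.$$
This suffices, because $\ln(1/\varepsilon)\leqslant C/\sqrt\varepsilon\leqslant C/(\varepsilon\sqrt d)$. ∎

### B. Pages Close to a Single Cell

The following lemma has no additive error term. This is what will make the main result exact.

**Lemma 6.** *There is a constant $\delta_0$, with $0<\delta_0<1/(2q(k+1))$, for which the following holds. If $g:\mathcal V\to\{0,1\}$ and $\delta=P(f\ne g(V_j))\leqslant\delta_0$, then*
$$H(f|Y^n)\geqslant H(g(V)|Y)+\varepsilon\delta .$$

*Proof:* Take $j=1$. For $v\in\mathcal V$, let $e_v=f(v,V_{-1})\oplus g(v)$ and $\delta_v=Ee_v$, so that $\sum_v\delta_v=q\delta$. Fix a value $y'$ of $Y_{-1}$, and put $p_v=P(e_v=1|y')$ and $t_v=\min\{p_v,1-p_v\}$.

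Let $G$ be a random Boolean function on $\mathcal V$, independent of $(V_1,Y_1)$, with independent values and $P(G(v)\ne g(v))=p_v$. The law of $G(V_1)$ given $Y_1$ equals the law of $f$ given $(Y_1,y')$. Thus
$$\begin{aligned}H(f|Y_1,y')&=H(G(V_1)|Y_1,G)+I(G(V_1);G|Y_1)\\&\geqslant\Big(1-\sum_vp_v\Big)H(g(V)|Y)+\frac1q\sum_vI(G(V_1);G(v)|Y_1).\end{aligned} \tag{10}$$

We have $E[1-\mu(V)]\leqslant2Ex\leqslant C\varepsilon$. By Markov's inequality given $V=v$, the outputs with $s:=1-\mu(v)\leqslant C\varepsilon$ have probability at least $1/(2q)$. Fix such an output of the first cell.

Then $G(V_1)=G(v)$ unless $V_1\ne v$, an event of probability $s$ that is independent of $G$. Let $b$ be the less likely value of $G(v)$. The event $G(V_1)=b$ has probability at most $t_v+s$, and its probability given $G(v)=b$ is at least $1-s$. Write the mutual information as an average of two divergences and keep the one for $b$. This gives the lower bound
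$$t_v\Big((1-s)\ln\frac1{t_v+s}-h(s)\Big)\geqslant c\,\ell(t_v),$$
where we used that $s$ is small and that $t_v+s\leqslant\min\{0.6,\ C\max(t_v,\varepsilon)\}$.

Averaging (10) over $y'$, we obtain
$$H(f|Y^n)-H(g(V)|Y)\geqslant c\sum_v\tilde H(e_v)-C\varepsilon\delta\overset{(a)}{\geqslant}c\varepsilon\sqrt d\sum_v\big(\delta_v-3^{kd}\delta_v^{3/2}\big)-C\varepsilon\delta,$$
where step (a) follows from Lemma 5 and (4). Choose the constant $d$ so that $c\sqrt d/2\geqslant C+1$. Then choose $\delta_0$ in the stated range so that $3^{kd}\sqrt{q\delta_0}\leqslant1/2$. ∎

### C. Reduction to a Bounded Number of Cells

**Lemma 7.** *For all $K\geqslant1$ and $\zeta>0$, there is a number $L(K,\zeta)$ with the following property. If $H(f|Y^n)\leqslant K\varepsilon$, then $H(f|V_J)\leqslant\zeta$ for some $J$ with $|J|\leqslant L(K,\zeta)$.*

*Proof:* We use parameters $d,M,D,\beta$, which will depend only on $k,\gamma,K,\zeta$. Let
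$$\iota_j=\sum_{S\ni j,\ |S|\leqslant D}\|f_S\|^2,\qquad J=\{j:\iota_j>\beta\}.$$
Since $\sum_j\iota_j\leqslant D$, we have $|J|\leqslant D/\beta$.

Let $R$ be a uniformly random subset of $J^c$. If $S\not\subseteq J$ and $|S|\leqslant d$, then $P(|S\cap R|=1)\geqslant2^{-d}$. By (9) and Lemma 5,
$$E\operatorname{Var}(f|V_J)=\sum_{S\not\subseteq J}\|f_S\|^2\leqslant\frac{CK}{\sqrt d}+2^{d+1}E\Theta. \tag{11}$$
Call $j\in R$ *small* if $\theta_j\leqslant1/M$, and *large* otherwise.

First, consider the small cells. Fix a strong pair. Set $a_j=M(\bar f_j(u)-\bar f_j(v))/\sqrt{2q}$ for small $j$, and $a_j=0$ for all other $j\in[n]$. These numbers are determined by $\mathcal G$. By (1), $|a_j|\leqslant1$ and $\sum a_j^2\leqslant M^2$. With $\Xi=\sum a_j^2x_j^{1/4}$, relations (7) and (8) give
$$cM\varepsilon\,E\sum_{j\text{ small}}\big(\bar f_j(u)-\bar f_j(v)\big)^2\leqslant E\sum_ja_jz_j\leqslant2K\varepsilon+CE[t\,\Xi].$$

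Given $\mathcal G$, the variable $\Xi$ is a sum of independent variables in $[0,1]$, and its mean is at most $\nu=CM^2\varepsilon^{1/4}\leqslant1/e$. Hence $E\nu^{-\Xi}\leqslant\exp(\nu(\nu^{-1}-1))\leqslant e$. Since $t\,\Xi\leqslant5t+\nu^{5-\Xi}$ and $\nu^5=o(\varepsilon)$, we get $E[t\,\Xi]\leqslant CK\varepsilon$. Summing over the strong pairs and using (1),
$$E\sum_{j\text{ small}}\theta_j^2\leqslant CK/M .$$

Next, consider the large cells. Define $\theta'_j$ and $\theta''_j$ from $f^{\leqslant D}$ and $f-f^{\leqslant D}$ in the same way as $\theta_j$. Then $\theta_j\leqslant2\max\{\theta_j',\theta_j''\}$, so every large $j$ satisfies
$$\theta_j^2\leqslant4(\theta_j'')^2+16M^2(\theta'_j)^4.$$
By (9) and Lemma 5, $E\sum_{j\in R}(\theta_j'')^2\leqslant CK/\sqrt D$. For $j\in R$, Jensen's inequality and (3) give
$$E[(\theta_j')^4|R]\leqslant E\Big(\sum_{S\ni j,\ |S|\leqslant D}f_S\Big)^4\leqslant9^{kD}\iota_j^2\leqslant9^{kD}\beta\iota_j .$$

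Substituting in (11), we have
$$E\operatorname{Var}(f|V_J)\leqslant\frac{CK}{\sqrt d}+C2^d\Big(\frac KM+\frac K{\sqrt D}+M^29^{kD}D\beta\Big).$$
Choose $d$, then $M$ and $D$, and then $\beta$, so that this is at most $\zeta^2/4$. The lemma follows from $h(s)\leqslant2\sqrt{s(1-s)}$. ∎

Let $f^{(j)}$ be the random function on $\mathcal V$ obtained from $f$ by fixing $V_{-j}$, and let $w_j(f)=E\,w(f^{(j)})$. On a bounded set of cells, these contributions to the equivocation add up.

**Lemma 8.** *For fixed $L$ and every $J$ with $|J|\leqslant L$,*
$$H(f|Y^n)\geqslant\varepsilon\Big(\sum_{j\in J}w_j(f)-o(1)\Big).$$

*Proof:* Conditioning on $V_{J^c}$ can only decrease the left side, so we may assume $J=[n]$ with $n\leqslant L$. By the chain rule,
$$H(f|Y^n)=\sum_jI(f;V_j|Y^n,V_{<j}).$$
Let $\hat V_l$ be the most likely level given $Y_l$, and put $A=f(V_{<j},V_j,\hat V_{>j})$.

Condition on $(Y^n,V_{<j})$. Then $A$ is a function of $V_j$. It equals $f$ unless $V_{>j}\ne\hat V_{>j}$, an event that is independent of $A$ and has probability $x'\leqslant\sum_{l>j}x_l$. Therefore
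$$H(A|f)\leqslant2\sum_{b}\sqrt{P(A=0,f=b)P(A=1,f=b)}\leqslant4\sqrt{P(A=0)P(A=1)x'}\leqslant4\sqrt{x_jx'}.$$
Using $I(f;V_j)\geqslant H(A)-H(A|f)$ and averaging, we obtain
$$I(f;V_j|Y^n,V_{<j})\geqslant H(A|Y^n,V_{<j})-4L(E\sqrt x)^2 .$$

The last term is $o(\varepsilon)$ by Lemma 3. The function $f(V_{<j},\cdot,\hat V_{>j})$ is independent of $(V_j,Y_j)$, and it equals $f^{(j)}$ except with probability at most $L\,Ex$. By Lemma 3 again, $H(A|Y^n,V_{<j})\geqslant\varepsilon(w_j(f)-o(1))$. ∎

## IV. Optimality of Single-Cell Labelings

### A. An Auxiliary Channel

We now define a channel that has the same pattern of confusions, but whose noise does not vanish with $\varepsilon$. On input $v$, its output $Z$ is the pair $\{u,v\}$ with probability $w_{uv}/q$, for each $u\ne v$. Otherwise $Z=v$. When the output is a pair, its two levels are equally likely. With $\tau=2\ln2/q^2$, we have
$$H(g(V)|Z)=\tau w(g)\ \text{ for Boolean }g,\qquad H(V|Z)=\tau\bar w. \tag{12}$$
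By (1), there is a constant $\lambda\in(0,1]$ such that every real $g$ satisfies
$$E\operatorname{Var}(g(V)|Z)=\frac1{2q^2}\sum w_{uv}\big(g(u)-g(v)\big)^2\geqslant\lambda\operatorname{Var}g. \tag{13}$$

On this channel, the contributions of different cells do not add up if $f$ mixes cells.

**Lemma 9.** *For every Boolean $f$ and every $J\subseteq[n]$,*
$$H(f|Z_J)\leqslant\tau\sum_{j\in J}w_j(f)-\frac{\lambda^2}2T_2(f)+2H(f|V_J).$$

*Proof:* Let $\Phi(A)=H(f|Z^n,V_{A^c})$, so that $\Phi(\{j\})=\tau w_j(f)$. For disjoint sets $A$ and $B$, the vectors $V_A$ and $V_B$ are independent given $\mathcal C=(Z^n,V_{(A\cup B)^c})$. Hence
$$\Phi(A)+\Phi(B)-\Phi(A\cup B)=I(V_A;V_B|f,\mathcal C)\geqslant0. \tag{14}$$

Condition on $\mathcal C$, and let $(a,b)$ and $(a',b')$ be independent copies of $(V_A,V_B)$. The law of $(a,b)$ given $f=i$ is supported on $\{f=i\}$. The product of its marginals gives this set probability $1-r_i$, where
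$$r_i=P\big(f(a,b')\ne i\ \big|\ f(a,b)=f(a',b')=i\big).$$
The divergence between these two laws is at least $-\ln(1-r_i)\geqslant r_i$. Thus
$$\begin{aligned}I(V_A;V_B|f)&\geqslant\sum_iP(f=i)^2r_i=P\big(f(a,b)=f(a',b')\ne f(a,b')\big)\\&\overset{(a)}{=}\tfrac14E\big(f(a,b)-f(a',b)-f(a,b')+f(a',b')\big)^2 .\end{aligned}$$
For step (a), note that in a $2\times2$ Boolean array, the square of this alternating sum equals the number of entries that differ from both of their neighbors. The four entries are symmetric.

Let $\mathsf Q_A$ apply the operator $g\mapsto E[E[g(V)|Z]|V]$ to each cell of $A$. Expanding the square and averaging over $\mathcal C$, we find that (14) is at least
$$E\big[f\,(I-\mathsf Q_A)(I-\mathsf Q_B)f\big]\geqslant\lambda^2\sum_{S\cap A\ne\emptyset,\ S\cap B\ne\emptyset}\|f_S\|^2,$$
by (13). Now let $(A,B)$ be a uniformly random partition of $J$. Since $\Phi$ is subadditive by (14),
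$$\Phi(J)\leqslant\tau\sum_{j\in J}w_j(f)-\frac{\lambda^2}2\sum_{|S\cap J|\geqslant2}\|f_S\|^2 .$$
The last sum is at least $T_2(f)-E\operatorname{Var}(f|V_J)\geqslant T_2(f)-H(f|V_J)$. Finally,
$$H(f|Z_J)-\Phi(J)=I(f;V_{J^c}|Z_J)\leqslant I(f,V_J;V_{J^c}|Z_J)=H(f|V_J).$$
Combining these bounds proves the lemma. ∎

The next lemma collects what we need about one page.

**Lemma 10.** *There is a constant $C_1\geqslant1$, and for each $\zeta>0$ a number $L(\zeta)$, such that every Boolean $f$ has the following properties.*

1) *For some $J$ with $|J|\leqslant L(\zeta)$,*
$$H(f|Z_J)\leqslant\frac\tau\varepsilon H(f|Y^n)-\frac{\lambda^2}2T_2(f)+\zeta .$$

2) *If $\delta=P(f\ne g(V_j))\leqslant\delta_0$ and $\Gamma=\big(H(f|Y^n)-H(g(V)|Y)\big)/\varepsilon$, then $h(\delta)\leqslant C_1\Gamma+\zeta$.*

*Proof:* Let $K=2/\tau+q^2+2$. If $H(f|Y^n)>K\varepsilon$, then 1) holds with $J=\emptyset$, and 2) holds because $\Gamma\geqslant1$.

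Otherwise, Lemma 7 gives a set $J$ of bounded size with $H(f|V_J)\leqslant\zeta'$, where $\zeta'$ is a sufficiently small constant multiple of $\zeta$. Part 1) then follows from Lemmas 8 and 9.

For part 2), take $j=1$ and add this cell to $J$. Since $P(f^{(1)}\ne g)\leqslant q\delta$, we have $w_1(f)\geqslant w(g)-C\delta$. For every other cell $l$,
$$w_l(f)\geqslant\gamma P\big(f^{(l)}\text{ is not constant}\big)\geqslant\gamma H(f|V_{-l}).$$
The function $A\mapsto H(f|V_{A^c})$ is subadditive, by (14) with $Z$ replaced by a constant. Hence
$$\sum_{l\in J\setminus\{1\}}H(f|V_{-l})\geqslant H(f|V_1,V_{J^c})\geqslant H(f|V_1)-H(f|V_J)\overset{(a)}{\geqslant}\frac{h(\delta)}q-\zeta'.$$
Step (a) holds because, in the notation of Lemma 6, $H(f|V_1)=\frac1q\sum_vh(\delta_v)$ and $\delta\leqslant\max_v\delta_v\leqslant1/2$.

Lemmas 3 and 8 now give $\Gamma\geqslant\gamma h(\delta)/q-C\delta-\zeta'-o(1)$. Since $\delta\leqslant\Gamma$ by Lemma 6, part 2) follows. ∎

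### B. The Optimal TIN Sum Rate

We cannot simply sum Lemma 10 over all pages, because the errors would grow with $n$. Instead, we apply it to a set of cells whose size is proportional to the number of pages that are far from single-cell functions.

**Theorem 11.** *For every $k\geqslant1$ and $\gamma\in(0,1]$, there are $\eta>0$ and $c_0>0$ with the following property. For every $(\gamma,\eta)$-Gray channel with $2^k$ levels, every $n\geqslant1$, and every $n$-cell labeling $\sigma$,*
$$r^{TIN}(\sigma)\leqslant r_1^{TIN}-\frac{c_0\,\varepsilon}{n}\sum_{i=1}^{kn}\delta(X_i). \tag{15}$$
*In particular, $r_n^{TIN}=r_1^{TIN}$ for all $n$. The optimal labelings are exactly the cellwise labelings that use an optimal single-cell labeling in every cell. In any optimal single-cell labeling, the labels of each strong pair differ in one bit.*

*Proof:* Write $\delta_i=\delta(X_i)$ and
$$\Lambda=\frac1\varepsilon\Big(\sum_iH(X_i|Y^n)-nH_*\Big).$$
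Inequality (15) states that $\Lambda\geqslant c_0\sum_i\delta_i$.

*Step 1: Good pages and full cells.* Call page $i$ *good* if $\delta_i\leqslant\delta_0$, and *bad* otherwise. Let $N$ be the number of bad pages. For each good page, fix a nearest single-cell function $g_i(V_{j(i)})$, and say that the page *belongs to* cell $j(i)$.

Take $r\leqslant k+1$ good pages that belong to one cell. Their bits are uniform on $\{0,1\}^r$. So every pattern of the corresponding $g_i$ has probability within $r\delta_0<1/(2q)$ of $2^{-r}$. That probability is a multiple of $1/q$, and $2^{-r}$ is a multiple of $1/(2q)$. The two numbers are therefore equal, and $r\leqslant k$.

Thus at most $k$ good pages belong to a cell. If exactly $k$ do, their functions $g_i$ form a single-cell labeling, and we call the cell *full*. Since there are $kn-N$ good pages, at most $N$ cells are not full.

For a good page, let $\Gamma_i=\big(H(X_i|Y^n)-H(g_i(V)|Y)\big)/\varepsilon$, and let $\Gamma$ be the sum of the $\Gamma_i$. Lemma 6 gives $\Gamma_i\geqslant\delta_i$, so $\sum_i\delta_i\leqslant\Gamma+N$.

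The functions $g_i$ of a full cell have total equivocation at least $H_*$. By (2), it follows that $\Lambda\geqslant\Gamma-C_2N$ with $C_2=q^2+1$. If $\Gamma\geqslant2C_2N$, then $\Lambda\geqslant\Gamma/2\geqslant c(\Gamma+N)$, and (15) holds. From now on, assume that
$$\Gamma<2C_2N. \tag{16}$$
It suffices to prove $\Lambda\geqslant cN$.

*Step 2: Choice of a scale.* By (5), there is a constant $\kappa>0$ such that $\frac{\lambda^2}2T_2(X_i)\geqslant\kappa$ for every bad page. Let $C_3=4C_1C_2$ and $s_*=\lceil8C_3/\kappa\rceil$. Starting from $a_0=1$, define for $0\leqslant s<s_*$
$$n_s=1+\frac{C_3}{a_s},\qquad\zeta_s=\frac\kappa{8n_s},\qquad L_s=1+n_s\big(L(\zeta_s)+1\big),\qquad a_{s+1}=\min\Big\{\frac{a_s}2,\frac\kappa{8kL_s}\Big\}.$$
These finitely many numbers depend only on $k$ and $\gamma$. Take $\eta$ small enough that Lemma 10 holds for every $\zeta_s$ and for $\zeta=a_{s_*}/2$.

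By part 2) of that lemma, a good page with $h(\delta_i)>a_{s_*}$ has $h(\delta_i)\leqslant2C_1\Gamma_i$. With (16), this gives
$$\sum_{i\text{ good}:\ h(\delta_i)>a_{s_*}}h(\delta_i)\leqslant C_3N. \tag{17}$$
Hence there is an $s<s_*$ for which
$$\sum_{i\text{ good}:\ a_{s+1}<h(\delta_i)\leqslant a_s}h(\delta_i)\leqslant\frac{\kappa N}8. \tag{18}$$

*Step 3: A small subsystem.* Let $\mathcal A$ consist of the bad pages and the good pages with $h(\delta_i)>a_s$. By (17), $|\mathcal A|\leqslant n_sN$. For each $i\in\mathcal A$, let $J_i$ be the set given by part 1) of Lemma 10 with $\zeta=\zeta_s$.

Let $J$ be the union of these sets $J_i$, the cells to which the good pages of $\mathcal A$ belong, and the cells that are not full. Then $|J|\leqslant L_sN$.

Let $\mathcal B$ consist of the bad pages and the good pages that belong to cells in $J$, so that $\mathcal A\subseteq\mathcal B$. All cells outside $J$ are full, and hence $|\mathcal B|=k|J|$. Therefore
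$$\sum_{i\in\mathcal B}H(X_i|Z_J)\geqslant H(X_{\mathcal B}|Z_J)\overset{(a)}{\geqslant}k|J|\ln2-I(V_J;Z_J)\overset{(b)}{=}|J|\,\tau\bar w, \tag{19}$$
where step (a) uses the independence of the pages and the data processing inequality, and step (b) follows from (12).

*Step 4: Return to the flash channel.* Since $J_i\subseteq J$, Lemma 10 gives
$$\sum_{i\in\mathcal A}H(X_i|Z_J)\leqslant\frac\tau\varepsilon\sum_{i\in\mathcal A}H(X_i|Y^n)-\kappa N+\frac{\kappa N}8 .$$
A page $i\in\mathcal B\setminus\mathcal A$ is good and has $j(i)\in J$. By Fano's inequality, (12), and Lemmas 3 and 6,
$$H(X_i|Z_J)\leqslant\tau w(g_i)+h(\delta_i)\leqslant\frac\tau\varepsilon H(X_i|Y^n)+C\eta+h(\delta_i).$$
By (18), the terms $h(\delta_i)$ of these pages add up to at most $\kappa N/8+k|J|a_{s+1}\leqslant\kappa N/4$. Combining these bounds with (19), we obtain
$$\frac1\varepsilon\sum_{i\in\mathcal B}H(X_i|Y^n)\geqslant|J|\bar w+\frac{5\kappa N}{8\tau}-C\eta|J|.$$

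The pages outside $\mathcal B$ fill $n-|J|$ full cells. By Lemma 6, their total equivocation is at least $(n-|J|)H_*$. Using (2), we conclude that
$$\Lambda\geqslant\Big(\frac{5\kappa}{8\tau}-C\eta L_s\Big)N\geqslant\frac{\kappa N}{2\tau},$$
once $\eta$ is small enough in terms of $\max_sL_s$. This proves (15).

*Step 5: Optimal labelings.* An optimal $\sigma$ has $\delta_i=0$ for all $i$. By Step 1, every cell is then full, so $\sigma$ is cellwise. Its rate is the average of the rates of its single-cell labelings, so it is optimal exactly when each of them is.

Finally, let $d_{uv}\geqslant1$ be the Hamming distance between the labels of $u$ and $v$ in a single-cell labeling. By Lemma 3, its total equivocation is at least $\varepsilon(\sum w_{uv}d_{uv}-C\eta)$. If a strong pair has $d_{uv}\geqslant2$, this is at least $\varepsilon(\bar w+\gamma-C\eta)$, which exceeds $H_*$ by (2). ∎

**Remark 1** The iteration in Step 2 makes $\eta$ extremely small. In particular, Theorem 11 does not cover the numerical parameters used in the examples of [11]. Its content is that one threshold serves all $n$, including blocks with $n\varepsilon\gg1$, where errors occur in almost every block. □

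## V. Optimal Labelings for Different Channel Models

We first consider $q-1$ reads, so that the output alphabet can be identified with $\mathcal V$. By a *Gray labeling* we mean any single-cell labeling in which consecutive levels differ in one bit.

**Corollary 12.** *For every $k$ and $\gamma\in(0,1]$, there is $\eta'>0$ with the following property. Suppose that for some $0<p\leqslant\eta'$:*

1) *$p(u|v)\leqslant p$ for all $u\ne v$;*

2) *$\max\{p(u|v),p(v|u)\}\geqslant\gamma p$ for consecutive levels $u,v$;*

3) *for some Gray labeling, $p(u|v)\leqslant\eta'p$ whenever the labels of $u$ and $v$ differ in more than one bit.*

*Then $r_n^{TIN}=r_1^{TIN}$ for all $n$, and every optimal labeling is cellwise with a Gray labeling in each cell.*

*Proof:* Let $\chi(s)=s\ln(1/s)$. Separating the outputs $u$ and $v$ from the others gives
$$q\,\varepsilon_{uv}=\sum_y\varphi\big(p(y|u),p(y|v)\big)=\chi(p(u|v))+\chi(p(v|u))+O(p).$$
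For small $\eta'$, this is at most $3\chi(p)$ for all pairs, and at least $\gamma\chi(p)/2$ for consecutive levels. For the pairs in condition 3), it is at most $\big(2\eta'+C/\ln(1/\eta')\big)\chi(p)$. Hence, for any prescribed $\eta$, the channel is $(\gamma/6,\eta)$-Gray when $\eta'$ is small enough, and Theorem 11 applies. ∎

In the late stage P/E cycling model of [11], a cell has levels $A_0,\dots,A_3$. For $i=0,1,2$, level $A_i$ is read as $A_{i+1}$ with probability $p_i$. In addition, $A_0$ is read as $A_3$ with probability $p_3$. There are no other errors.

**Corollary 13.** *Fix $\gamma\in(0,1]$. Suppose that $p_0,p_1,p_2\in[\gamma p,p]$ and $0<p_3\leqslant p$, where $p$ is small enough in terms of $\gamma$. Then, for every $n$,*
$$r^{SC}-r_n^{TIN}=\tfrac14\Big((1+p_2+p_3)\ln(1+p_2+p_3)-(1+p_2)\ln(1+p_2)-(1+p_3)\ln(1+p_3)\Big).$$
*Up to permuting and complementing bits, the only optimal labeling applies $(11,10,00,01)$ to every cell.*

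*Proof:* Under this labeling every error changes one bit, so Corollary 12 applies. All Gray labelings of four levels are obtained from it by permuting and complementing bits. Its gap is $I(X_1;X_2|Y)$, to which only the output $A_3$ contributes. This gap was computed in [11, Remark 2] and equals the stated value. ∎

Next, we consider unquantized outputs. The normal-Laplace distribution is the asymmetric noise model used in [11].

**Corollary 14.** *Let $Y=aV+W$, where $W$ is independent noise with a fixed distribution, in either of the following settings:*

1) *$\mathcal V=\{0,1,\dots,2^k-1\}$, and $W$ is Gaussian or normal-Laplace;*

2) *$W$ is white Gaussian noise, and $\mathcal V$ is a constellation of $2^k$ points whose minimum-distance pairs form a connected graph and differ in one bit under some labeling.*

*Then there is $a_0$ such that, for all $a\geqslant a_0$ and all $n$, we have $r_n^{TIN}=r_1^{TIN}$. Every optimal labeling is cellwise, and in each cell the labels of nearest neighbors differ in one bit.*

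*Proof:* The value $\varepsilon_{uv}$ depends only on the distance $d$ between $au$ and $av$. Let $P_e(d)$ be the least error probability in deciding between two equiprobable points at this distance. Then
$$P_e(d)\leqslant q\,\varepsilon_{uv}/2\leqslant h(P_e(d)).$$
As $d\to\infty$, the quantity $-\ln P_e(d)$ is asymptotic to a positive multiple of $d^2$ for Gaussian noise. For normal-Laplace noise, whose two tails are exponential, it is asymptotic to a positive multiple of $d$. In both cases $h(P_e(\rho d))/P_e(d)\to0$ for each fixed $\rho>1$.

So, for large $a$, all minimum-distance pairs have $\varepsilon_{uv}=\varepsilon\to0$, and all other pairs have $\varepsilon_{uv}/\varepsilon\to0$. Theorem 11 applies with $\gamma=1$. ∎

The second setting includes phase-shift keying and rectangular quadrature amplitude modulation with $2^k$ points. Finally, we show that multi-cell labelings can help when either condition of Definition 2 fails.

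**Example 1** Let $k=3$, and name the levels by 3-bit strings. Given weights $\omega_{uv}\in[0,1]$, let the channel output the pair $\{u,v\}$ with probability $s\,\omega_{uv}$ on input $v$, and output $v$ otherwise. Then $\varepsilon_{uv}$ is proportional to $s\,\omega_{uv}$.

Define the *length* of a labeling as follows. For each pair of states that differ in one cell, multiply the weight of that pair of levels by the Hamming distance between the two labels, and add these products. For fixed $n$ and $s\to0$,
$$\sum_iH(X_i|Y^n)=\frac{2s\ln2}{8^n}\cdot\text{length}+O(s^2).$$

Give weight 1 to the pairs joining $000$ to $100$, $010$, $001$, and $110$, and weight 0 to all others. A label has only three neighbors, so the least single-cell length is 5. The two-cell labeling that gives state $(u,v)$ the label $uv$ has length 80.

Complement the first three bits in the labels of all states $(u,111)$. This does not change the length, and the state $(111,111)$ now has label $000111$. Next, exchange the labels of $(111,111)$ and $(110,101)$. The first state lies in no weighted pair. The second is paired only with $(000,101)$, and the distance between their labels falls from 2 to 1. The length is now 79, so $r_2^{TIN}>r_1^{TIN}$ for all small $s$.

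This strict inequality persists if the zero weights are replaced by a small fixed positive weight. Then (C1) holds with a fixed $\gamma$ at arbitrarily low noise, so (C2) cannot be dropped.

Alternatively, keep the zero weights and give the pair $\{000,110\}$ any weight $\theta\in(0,1]$. The least single-cell length is $3+2\theta$, and the same construction has length $16(3+2\theta)-\theta$. Condition (C2) holds whenever $\theta\leqslant\eta$, so (C1) cannot be dropped either.

## VI. Conclusion

We determined the largest TIN sum rate over all bijective labelings of any number of flash cells, for low-noise channels whose dominant confusions connect the levels and are compatible with a Gray labeling. The optimum is attained only by labeling the cells one at a time, and the noise threshold is independent of the number of cells. For these channels, relabeling recovers no part of the gap between SC decoding and TIN decoding with the best single-cell labeling. Two questions remain open: whether the threshold can be raised to practical error rates, and what the optimal rate is when the confusions do not fit a Gray labeling.

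## References

[1] E. Agrell and A. Alvarado, "Optimal alphabets and binary labelings for BICM at low SNR," *IEEE Transactions on Information Theory*, vol. 57, no. 10, pp. 6650–6672, Oct. 2011.

[2] A. Alvarado and E. Agrell, "Four-dimensional coded modulation with bit-wise decoders for future optical communications," *arXiv preprint arXiv:1411.0401*, 2014.

[3] A. Alvarado, F. Brännström, E. Agrell, and T. Koch, "High-SNR asymptotics of mutual information for discrete constellations with applications to BICM," *IEEE Transactions on Information Theory*, vol. 60, no. 2, pp. 1061–1076, Feb. 2014.

[4] J. Bourgain, "On the distribution of the Fourier spectrum of Boolean functions," *Israel Journal of Mathematics*, vol. 131, pp. 269–276, 2002.

[5] G. Caire, G. Taricco, and E. Biglieri, "Bit-interleaved coded modulation," *IEEE Transactions on Information Theory*, vol. 44, no. 3, pp. 927–946, May 1998.

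[6] Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and D. P. Woodruff, "A proof of the most informative Boolean function conjecture," *arXiv preprint arXiv:2609.24931*, 2026.

[7] T. A. Courtade and G. R. Kumar, "Which Boolean functions maximize mutual information on noisy inputs?" *IEEE Transactions on Information Theory*, vol. 60, no. 8, pp. 4515–4525, Aug. 2014.

[8] R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer, "Isoperimetric inequalities made simpler," *arXiv preprint arXiv:2204.06686*, 2022.

[9] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, no. 1, pp. 27–35, 1998.

[10] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Advances in Applied Mathematics*, vol. 29, no. 3, pp. 427–437, 2002.

[11] P. Huang, P. H. Siegel, and E. Yaakobi, "Performance of multilevel flash memories with different binary labelings: A multi-user perspective," *arXiv preprint arXiv:1605.00738*, 2016.

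[12] V. K. Ky and T. Tran, "Dictators are most informative," *arXiv preprint arXiv:2609.24184*, 2026.

[13] ——, "Stability of the Courtade–Kumar inequality," *arXiv preprint arXiv:2609.31797*, 2026.

[14] H. M. Navazi and M. J. Hossain, "Efficient multi-dimensional mapping using QAM constellations for BICM-ID," *arXiv preprint arXiv:1701.01167*, 2017.

[15] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge, UK: Cambridge University Press, 2014.

[16] A. Rubinstein and M. Safra, "Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input," *arXiv preprint arXiv:1512.09045*, 2015.

[17] L. Yu, "Local optimality of dictator functions with applications to Courtade–Kumar and Li–Médard conjectures," *arXiv preprint*, 2024.
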